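# Optimal Rates of Strong Convergence for Systems of Non-Lipschitz Variational Inequalities under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many rounds of parallel operator evaluations are needed to approximate, in norm, a common solution of finitely many variational inequalities and fixed point problems in a real Hilbert space. The cost operators have an arbitrary concave modulus of continuity. The system satisfies an error bound whose gauge obeys a monotonicity condition covering the linear and Hölder cases. We determine the worst-case number of rounds, both for approaching the solution set and for approaching the solution nearest to the starting point, up to absolute constant factors in the count, the accuracy and the gauge. For two or more pseudomonotone inequalities with demicontractive mappings, the optimum is attained by a parallel extragradient method that projects onto one aggregated half-space. The lower bounds hold in separable infinite-dimensional spaces, already for two monotone operators, and against randomized methods making any finite number of evaluations per round. One monotone inequality, alone or with nonexpansive mappings, obeys its own formulas, which we also determine. For instance, for $\nu$-Hölder operators and an error bound of order $\nu$ with a large constant $\kappa$, coming within a small distance $\varepsilon$ of the solution set takes $\Theta(\kappa^{2/(1+\nu)}\log(1/\varepsilon))$ rounds for one monotone inequality and $\Theta(\kappa^{2/\nu}\log(1/\varepsilon))$ rounds for two.

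**Keywords:** extragradient method; systems of variational inequalities; common fixed point; modulus of continuity; error bound; oracle complexity

**MSC:** 65K15; 47J20; 65J15; 90C33; 90C60

---

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:H\to H$, the variational inequality (VI) asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$

We write $VI(C,A)$ for its solution set and $Fix(T)$ for the fixed point set of a mapping $T$. Our subject is the following problem, studied by Jolaoso and Aphane [1].

**Problem 1.** *Given pseudomonotone, uniformly continuous operators $A_1,\dots,A_N$ and $k_j$-demicontractive mappings $T_j$, $j=1,\dots,M$, find a point of*

$$Sol=\bigcap_{i=1}^NVI(C,A_i)\cap\bigcap_{j=1}^MFix(T_j).$$

Most methods for this problem descend from Korpelevich's extragradient scheme [2],

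$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{2}$$

For Lipschitz monotone operators, Maingé [3] combined (2) with a demicontractive mapping, and Censor et al. [4] gave a parallel version for systems. Jolaoso and Aphane [1] dispensed with the Lipschitz condition. They find points $z_n^i$ by a line search and compute

$$w_n=P_{D_n}x_n,\qquad D_n=\Big\{x:\sum_{i=1}^N\beta_n^i\langle A_iz_n^i,x-z_n^i\rangle\le0\Big\},\tag{3}$$

before taking a fixed point step and a viscosity step. Their theorem asserts strong convergence without a rate, and efficiency is assessed numerically. This leaves open how fast strong convergence can be, and what it costs to give up Lipschitz continuity in a system.

Rates in norm are usually derived from an error bound, which estimates the distance to $Sol$ by a residual. For Fejér monotone methods this theory is well developed under linear [5], Hölder [6] and general [7–9] error bounds. Barros et al. [10] recently obtained rates for Halpern iterations under Hölder error bounds. For one VI with a Hölder continuous operator, residual and gap estimates appear in [11–13]. These results are upper bounds for particular methods.

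Bounds valid for all methods are known for convex minimization [14–16], for one Lipschitz monotone operator [17], and for one nonexpansive mapping [18,19]. In the smooth cases the basic iterations are not optimal: momentum or anchoring improves them substantially. One might therefore expect a similar improvement for systems. We know of no published lower bound that decides this under error bounds.

We settle the question as follows. Let $\omega$ be the modulus of continuity of the operators. Suppose that the residual is at least $\psi(t)$ at distance $t$ from $Sol$, and that the initial distance is at most $R$. Define $r=r(t)$ by Table 1.

**Table 1.** The three classes of problems.

| Class | Data | Equation for $r(t)$ |
|---|---|---|
| I | $N=1$, $M=0$, $A_1$ monotone | $r\,\omega(r)=t\,\psi(t)$ |
| II | $N=1$, $M\ge1$, $A_1$ monotone, $T_j$ nonexpansive ($k_j=0$) | $r\,\omega(r)=\psi(t)^2$ |
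| III | Problem 1 with $N\ge2$, $M\ge0$ | $\omega(r)=\psi(t)$ |

Under Assumptions 1 and 2 below, we prove the following. The lower bounds require $H$ to be separable and infinite-dimensional.

- In each class, the optimal numbers of parallel rounds are
$$\int_\varepsilon^R\frac{t\,dt}{r(t)^2}\qquad\text{and}\qquad\frac{\varepsilon^2}{r(\varepsilon^2/R)^2}$$
for coming within $\varepsilon$ of $Sol$ and of the nearest solution, respectively. This holds up to absolute constant factors in the count, in $\varepsilon$ and in $\psi$ (Theorems 1–3).
- In Class III both optima are attained by a method of the type (3), with suitably changed half-spaces and weights.
- No method does better in Class III, even if there are only two operators, both are monotone, and the method is randomized and makes any finite number of evaluations per round.
- Under a linear error bound, Classes I and II admit the rate $O(n^{-1/2})$ whatever the modulus. For two monotone VIs, the best rate can be made arbitrarily slow by the choice of modulus (Corollary 2).

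The main new tool is a monotone operator, with any prescribed modulus, that detects every violated inequality in a list but reveals the inequalities one at a time (Lemma 6). Section 2 collects background, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. Preliminaries

We denote by $B(x,a)$ the closed ball with centre $x$ and radius $a$, and put $a_+=\max\{a,0\}$. The projection onto a nonempty closed convex set $D$ satisfies, for $x\in H$ and $z\in D$,

$$\langle x-P_Dx,z-P_Dx\rangle\le0,\qquad\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2.\tag{4}$$

The mappings $P_D$ and $I-P_D$ are firmly nonexpansive [20]. The normal cone of $D$ is denoted by $N_D$.

**Definition 1.** *An operator $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $T$ with $Fix(T)\neq\emptyset$ is $k$-demicontractive, $0\le k<1$, if*

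$$\langle x-Tx,x-z\rangle\ge\tfrac{1-k}2\|x-Tx\|^2\quad\forall x\in H,\ z\in Fix(T).\tag{5}$$

Inequality (5) is the expanded form of $\|Tx-z\|^2\le\|x-z\|^2+k\|x-Tx\|^2$.

**Definition 2.** *A modulus is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. An operator $A$ has modulus $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.*

Every uniformly continuous operator on $H$ has a modulus. Concavity gives $\omega(ct)\ge c\,\omega(t)$ for $0\le c\le1$. It also gives

$$\omega(t)=\int_{(0,\infty]}\min\{t,h\}\,\mu(dh),\tag{6}$$

where $\mu$ is the positive measure for which $\mu((t,\infty])$ is the right derivative of $\omega$ at $t$.

**Lemma 1** (Minty's lemma; see [1], Lemma 1)**.** *If $A$ is continuous and pseudomonotone, then $VI(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \forall y\in C\}$.*

By Lemma 1 and (5), $Sol$ is closed and convex.

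**Lemma 2.** *Let $A$ be continuous and monotone, $\bar y\in C$ and $a>0$. There exist $z\in C\cap B(\bar y,a)$ and $\xi\ge0$ such that $-Az-\xi(z-\bar y)\in N_C(z)$, with $\xi=0$ unless $\|z-\bar y\|=a$.*

**Proof.** A continuous monotone VI on a nonempty bounded closed convex set has a solution [21]. Let $z$ be a solution on $C\cap B(\bar y,a)$. Since $C$ meets the interior of the ball, the normal cone of the intersection is the sum of the two normal cones [20]. □

**Lemma 3.** *For $x,g\in H$ and $\lambda>0$, put $e(\lambda)=\|x-P_C(x-\lambda g)\|$. Then $e(\lambda)$ is nondecreasing and $e(\lambda)/\lambda$ is nonincreasing.*

**Proof.** We recall the standard argument, since $x$ need not lie in $C$. Let $\lambda<\lambda'$, and let $u,u'$ be the corresponding vectors $x-P_C(\cdot)$. Monotonicity of $N_C$ gives $\langle u/\lambda-u'/\lambda',u'-u\rangle\ge0$. By the Cauchy–Schwarz inequality,
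$$(\|u'\|-\|u\|)\big(\|u\|/\lambda-\|u'\|/\lambda'\big)\ge0.$$
If either factor were negative, the other would be positive. □

**Definition 3.** *A method accesses the operators in rounds. In each round it chooses a finite set of points and receives the values of all $A_i$ and $T_j$ there. After $n\ge0$ rounds it outputs a point $\hat x_n$. Its choices are measurable functions of the previous answers and, if it is randomized, of a random seed. It may use $C$, $x_0$ and all parameters of the class, and other computations are free.*

## 3. Algorithm and Convergence Analysis

Fix $x_0\in H$ and $R>0$. We write $d(x)=\operatorname{dist}(x,Sol)$, $x^\dagger=P_{Sol}x_0$ and

$$\operatorname{res}(x)=\max_{i,j}\big\{\|x-P_C(x-A_ix)\|,\ (1-k_j)\|x-T_jx\|\big\}.$$

**Assumption 1.**

(A1) *$Sol\ne\emptyset$ and $d(x_0)\le R$.*

(A2) *Each $A_i$ is pseudomonotone with modulus $\omega$, where $\omega(R)\ge R$, and each $T_j$ is $k_j$-demicontractive.*

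(A3) *$\operatorname{res}(x)\ge\chi\,\psi(\min\{d(x),R\})$ for all $x\in B(x_0,3R)\setminus Sol$.*

The condition $\omega(R)\ge R$ reflects the unit step in the residual, and gives $\omega(t)\ge t$ on $[0,R]$. The number $\chi$ keeps track of constants. We take $\chi=2$ for upper bounds and $\chi=2^{-10}$ for lower bounds.

**Assumption 2.** *There are functions $r,s$ on $(0,R]$ such that*

(B1) *$0<r(t)\le s(t)\le t$, the ratios $r(t)/s(t)$ and $s(t)/t$ are nondecreasing, and $\psi=r\,\omega(r)/s$;*

(B2) *$s(t)=t$ in Class I, $s=\psi$ in Class II, and $s=r$ in Class III.*

Thus $r$ is the function in Table 1. In Classes I and III, the assumption says that $r(t)/t$ is nondecreasing and at most $1$. In Class II it says the same of $\psi(t)/t$. We set $r(0)=0$ and

$$K(t)=\frac{t^2}{r(t)^2},\qquad J(t)=\int_t^RK(u)\,\frac{du}u .$$

Then $r$ and $\psi$ are nondecreasing, while $K$ is nonincreasing and $K\ge1$.

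The next algorithm aggregates half-spaces as in [1,22]. The half-spaces are those of Solodov and Tseng [23], and Step 4 is Halpern's [24].

> **Algorithm 1**
>
> **Initialization:** Choose $\{\alpha_n\}\subset[0,1]$ and put $p=1+\log_2(N+M)$. The normalization of a zero vector is taken to be zero.
>
> **Step 1.** For $i=1,\dots,N$ in parallel, let $\lambda$ be the first of $1,\frac12,\frac14,\dots$ for which $y=P_C(x_n-\lambda A_ix_n)$ satisfies
> $$\lambda\|A_ix_n-A_iy\|\le\tfrac12\|x_n-y\|.\tag{7}$$
> Let $g_n^i$ be the normalization of $x_n-y-\lambda(A_ix_n-A_iy)$, and put $\delta_n^i=\langle g_n^i,x_n-y\rangle$.
>
> **Step 2.** For $j=1,\dots,M$ in parallel, let $g_n^{N+j}$ be the normalization of $x_n-T_jx_n$, and put $\delta_n^{N+j}=\frac{1-k_j}2\|x_n-T_jx_n\|$.
>
> **Step 3.** If all $\delta_n^l$ vanish, put $w_n=x_n$. Otherwise put $w_n=P_{D_n}x_n$, where
> $$\beta_n^l=\frac{(\delta_n^l)^p}{\sum_m(\delta_n^m)^p},\qquad D_n=\Big\{x:\sum_l\beta_n^l\big(\langle g_n^l,x-x_n\rangle+\delta_n^l\big)\le0\Big\}.$$
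>
> **Step 4.** Put $x_{n+1}=\alpha_nx_0+(1-\alpha_n)w_n$.

**Remark 1.** Algorithm 1 uses none of $\omega$, $\psi$ and $R$. If $\omega$ is known, the term $\|A_ix_n-A_iy\|$ in (7) may be replaced by $\omega(\|x_n-y\|)$. The proofs below apply unchanged, and an iteration then takes two rounds and $2N+M$ evaluations. Our counts of rounds refer to this version.

**Lemma 4.** *Under (A1) and (A2), Algorithm 1 is well defined, $\|x_n-x^\dagger\|\le R$, and*

$$\|w_n-z\|^2\le\|x_n-z\|^2-\|x_n-w_n\|^2\quad\forall z\in Sol,\tag{8}$$

$$\operatorname{res}(x_n)\le2\,\omega(8\|x_n-w_n\|).\tag{9}$$

**Proof.** Fix $i$ and put $e(\lambda)=\|x_n-P_C(x_n-\lambda A_ix_n)\|$. If $e(1)=0$, then (7) holds at once. Otherwise, by Lemma 3, every rejected $\lambda$ satisfies

$$e(1)\le e(\lambda)/\lambda<2\omega(e(\lambda))\le2\omega(e(1)).\tag{10}$$

This gives $e(1)<2\omega\big(2\lambda\omega(e(1))\big)$, which fails for small $\lambda$. Hence the search stops.

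Let $\lambda,y$ be the accepted values and put $g=x_n-y-\lambda(A_ix_n-A_iy)$. For $z\in Sol$, (4) and Lemma 1 give $\langle g,z-y\rangle\le\lambda\langle A_iy,z-y\rangle\le0$. Together with (5), this shows that

$$\langle g_n^l,x_n-z\rangle\ge\delta_n^l\quad\text{for all }l\text{ and all }z\in Sol.$$

By (7), $\|g-(x_n-y)\|\le\frac12\|x_n-y\|$. When $x_n\ne y$, the angle between $g$ and $x_n-y$ is therefore at most $\pi/6$. So $\delta_n^i\ge e(\lambda)/2\ge0$.

It follows that $Sol\subset D_n$, which proves (8). Induction gives $\|x_n-x^\dagger\|\le R$, and hence $\delta_n^l\le R$.

If $\lambda=1$, then $e(1)\le2\delta_n^i\le2\omega(\delta_n^i)$. If $\lambda<1$, then (10) at $2\lambda$ and Lemma 3 give $e(1)\le2\omega(2e(\lambda))\le2\omega(4\delta_n^i)$. Also,
$$(1-k_j)\|x_n-T_jx_n\|=2\delta_n^{N+j}\le2\omega(\delta_n^{N+j}).$$
Thus $\operatorname{res}(x_n)\le2\omega(4\max_l\delta_n^l)$. If this maximum is positive, then $\|\sum_l\beta_n^lg_n^l\|\le1$ and the power mean inequality give

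$$\|x_n-w_n\|\ge\sum_l\beta_n^l\delta_n^l\ge\Big(\frac1{N+M}\sum_l(\delta_n^l)^p\Big)^{1/p}\ge\frac12\max_l\delta_n^l .$$

This proves (9). □

**Theorem 1.** *Suppose that Assumption 1 holds with $\chi=2$ and that (B1) holds with $s=r$, as in Class III. Let $t\in(0,R]$.*

(i) *If $\alpha_n\equiv0$, then $\{x_n\}$ converges strongly to some $\bar x\in Sol$, with $\|x_n-\bar x\|\le2d(x_n)$. Moreover, $d(x_n)\le t$ whenever $n\ge128J(t)$.*

(ii) *If $\alpha_n=1/(n+2)$, then $\{x_n\}$ converges strongly to $x^\dagger$, and*
$$\|x_n-x^\dagger\|^2\le Rt+\frac{65R^2K(t)}{n+1}.$$
*In particular, $\|x_n-x^\dagger\|^2\le2Rt$ whenever $n\ge65RK(t)/t$.*

**Proof.** Put $d_n=d(x_n)$. Since $\psi=\omega(r)$, (A3) and (9) give $\|x_n-w_n\|\ge r(d_n)/8$.

(i) By (8), $d_{n+1}^2\le d_n^2-r(d_n)^2/64$. As long as $d_{n+1}>0$,

$$J(d_{n+1})-J(d_n)\ge\frac{d_n^2-d_{n+1}^2}{2r(d_n)^2}\ge\frac1{128}.$$

Thus $d_n>t$ implies $n<128J(t)$, and so $d_n\to0$. Applying (8) with $z=P_{Sol}x_n$ gives $\|x_m-x_n\|\le2d_n$ for all $m\ge n$. The remaining claims follow.

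(ii) By (4) and (8),
$$\langle x_0-x^\dagger,w_n-x^\dagger\rangle\le\langle x_0-x^\dagger,w_n-P_{Sol}w_n\rangle\le Rd_n.$$
Put $E_n=(n+1)^2\|x_n-x^\dagger\|^2$. Squaring the identity
$$(n+2)(x_{n+1}-x^\dagger)=(x_0-x^\dagger)+(n+1)(w_n-x^\dagger)$$
and using (8), we obtain

$$E_{n+1}\le E_n+R^2+\Big[2(n+1)Rd_n-\frac{(n+1)^2r(d_n)^2}{64}\Big].$$

If $d_n\le t$, the bracket is at most $2(n+1)Rt$. If $d_n>t$, then $r(d_n)^2\ge d_n^2/K(t)$, and maximizing a quadratic bounds the bracket by $64R^2K(t)$. Summation gives $E_n\le(n+1)^2Rt+65(n+1)R^2K(t)$. Since $t$ is arbitrary, $x_n\to x^\dagger$. □

Classes I and II permit a better method, because the error bound can keep the residual of a single monotone VI large on a whole ball. We exploit this with the averaged extragradient estimate of [12]. Constants in $O(\cdot)$ are absolute.

**Lemma 5.** *Consider Class I or II under Assumptions 1 and 2, with $\chi=2$. Let $t\in(0,R]$, $a=s(t)/8$ and $x\in B(x_0,2R)$. In $O(s(t)^2/r(t)^2)$ rounds one can construct a closed convex set $D\supset Sol$ such that*
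$$d(x)\ge2t\ \Longrightarrow\ \operatorname{dist}(x,D)\ge a.$$

**Proof.** Write $A=A_1$. If $\operatorname{dist}(x,C)\ge a$, take $D=C$. In Class II, if $\|x-T_jx\|\ge2a$ for some $j$, take the half-space given by (5). If there is no such $j$, nonexpansiveness gives

$$\|z-T_jz\|<8a=\psi(t)\quad\text{for all }j\text{ and all }z\in B(x,3a).\tag{11}$$

In the remaining cases, put
$$C'=C\cap B(x,2a),\qquad h=r(t)/32,\qquad\lambda=h/\omega(h),\qquad m=\lceil4a^2/h^2\rceil.$$
Starting from $u_0=P_Cx$, compute, for $0\le k<m$,

$$y_k=P_{C'}(u_k-\lambda Au_k),\qquad u_{k+1}=P_{C'}(u_k-\lambda Ay_k).$$

For $z\in C'$, two applications of (4) and Young's inequality give

$$2\lambda\langle Ay_k,y_k-z\rangle\le\|u_k-z\|^2-\|u_{k+1}-z\|^2+\lambda^2\|Au_k-Ay_k\|^2-\|u_k-y_k\|^2.$$

Since $\lambda\omega(u)\le\max\{h,u\}$ for $u\geq0$, the last two terms total at most $h^2$. Also $\|u_0-z\|\le2a$. Therefore the affine function $\ell(z)=\frac1m\sum_k\langle Ay_k,z-y_k\rangle$ satisfies

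$$\ell(z)\ge-h\,\omega(h)\ge-a\psi(t)/4\quad\forall z\in C'.\tag{12}$$

Let $\bar y$ be the mean of the $y_k$. Monotonicity gives $\ell(z)\le\langle Az,z-\bar y\rangle$ for every $z$. Hence $D=\{z\in C:\ell(z)\le0\}$ contains $Sol$.

Suppose that $d(x)\ge2t$, and take $z,\xi$ from Lemma 2. Then $z\in B(x,3a)\subset B(x_0,3R)$ and $d(z)\ge t$. Since $z=P_C(z-Az-\xi(z-\bar y))$, (A3) and (11) yield

$$\psi(t)\le\|z-P_C(z-Az)\|\le\xi a.$$

So $\xi>0$ and $\|z-\bar y\|=a$. Consequently,
$$\ell(z)\le\langle Az,z-\bar y\rangle\le-\xi a^2\le-a\psi(t).$$
If some $z'$ belonged to $D\cap B(x,a)$, then $(z+z')/2$ would be a point of $C'$ at which $\ell\le-a\psi(t)/2$. This contradicts (12). □

**Theorem 2.** *Consider Class I or II under Assumptions 1 and 2, with $\chi=2$, and let $t\in(0,R]$. There are deterministic methods that find*

(i) *a point $x$ with $d(x)\le8t$ in $O(J(t))$ rounds;*

(ii) *a point $x$ with $\|x-x^\dagger\|^2\le8Rt$ in $O(RK(t)/t)$ rounds.*

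**Proof.** Put $\tau_j=2^{-j}R$ and $a_j=s(\tau_j)/8$. Stage $j$ of each method calls Lemma 5 with parameter $\tau_j$.

(i) If $t>R/4$, output $x_0$. Otherwise start from $x=x_0$, so that $d(x)\le2\tau_1$. In stage $j\ge2$, repeat $\lceil16\tau_j^2/a_j^2\rceil$ times the operation of constructing $D$ and replacing $x$ by $P_Dx$.

By (4), neither $d(x)$ nor $\|x-x^\dagger\|$ increases. Moreover, $d(x)^2$ falls by at least $a_j^2$ whenever $d(x)\ge2\tau_j$. The stage starts with $d(x)\le4\tau_j$, so it ends with $d(x)\le2\tau_j$. It takes $O(K(\tau_j))$ rounds.

Stop at the last $j$ with $\tau_j\ge2t$. Then $d(x)\le8t$. Since $K(\tau_i)\log2\le\int_{\tau_i/2}^{\tau_i}K(u)\,du/u$, the total cost is $O(J(t))$.

(ii) We use outer approximations in the manner of Haugazeau (see [20]). Keep a closed convex set $E\supset Sol$, initially $H$, and the point $x=P_Ex_0\in B(x_0,R)$. Put $\Delta=d(x_0)^2-\|x-x_0\|^2$. By (4) and the triangle inequality,

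$$\|x-x^\dagger\|^2\le\Delta\le2R\,d(x).$$

In stage $j\ge0$, construct $D$. If $\operatorname{dist}(x,D)\ge a_j$, replace $E$ by $E\cap D$, update $x$, and repeat. Otherwise end the stage.

By (4), each replacement lowers $\Delta$ by at least $a_j^2$. At the end of the stage $d(x)<2\tau_j$, so $\Delta\le4R\tau_j$. Hence stage $j$ starts with $\Delta\le8R\tau_j$ and makes at most $1+8R\tau_j/a_j^2$ calls. It takes $O(RK(\tau_j)/\tau_j)$ rounds. Stop after the last stage with $\tau_j\ge t$, and sum the geometric series using $K(\tau_j)\le K(t)$. □

## 4. Worst-Case Examples

In this section $H$ is separable and infinite-dimensional, $C=H$, and, after a translation, $x_0=0$. Write $H=X\oplus Y$ and $z=(x,y)$. Here $X=\ell^2$ has orthonormal basis $e_0,e_1,\dots$, and $Y$ is $\ell^2$ or $\mathbb R$, with coordinates $y_j$. The relation $x\ge0$ and the positive part $x^+$ are understood coordinatewise.

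For each index $j$, take $\sigma_j\in(0,1]$ and a finite ordered list of affine functions $\ell_{jk}$ on $X$, $1\le k\le m_j$, with gradients $-g_{jk}$. Assume that all $\ell_{jk}$ are nonpositive at some common point $x^*$, and that

$$\Big\|\sum_{j,k}p_{jk}g_{jk}\Big\|^2\le2\sum_{j,k}p_{jk}^2\quad\text{for all finitely supported real arrays }p.\tag{13}$$

Define
$$\xi_{jk}(z)=\ell_{jk}(x)-\sigma_jy_j,\qquad v_j(z)=\max_k\,(\xi_{jk}(z))_+ .$$
By duality, (13) implies that $(\langle g_{jk},x-x^*\rangle)_{j,k}$ is square summable. Hence $v(z)\in Y$.

The operator below weights the gradient of each $\xi_{jk}$ by the amount by which $\xi_{jk}$ raises the running maximum of its list. The computation proving monotonicity is a discrete form of a classical estimate for Skorokhod reflection [25].

**Lemma 6.** *These data determine a monotone operator $A:H\to H$ with modulus $\omega$, whose zero set is $\{z:v(z)=0\}$, and which has the following properties.*

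(i) *For all $z,z'\in H$,*
$$\langle Az,z-z'\rangle\ge\tfrac14\,\omega(\|v(z)\|)\big(\tfrac12\|v(z)\|-\|v(z')\|\big).\tag{14}$$

(ii) *If $\ell_{jk}(x)\le\ell_{jn}(x)$ whenever $n<k\le m_j$, then $A(x,y)$ is unchanged when all functions with $k>n$ are deleted from the lists.*

**Proof.** Fix $z$ and $h\in(0,\infty]$. Let $v=v(z)$, and let $v^h$ be its projection onto the ball of radius $h$ about $0$ in $Y$. Put $q_{j0}=0$ and

$$\xi^h_{jk}=\xi_{jk}(z)-(v_j-v_j^h),\qquad q_{jk}=\max\{q_{j,k-1},\xi_{jk}^h\},\qquad p_{jk}=q_{jk}-q_{j,k-1}.$$

Then

$$p_{jk}\ge0,\qquad q_{jk}\ge\xi^h_{jk},\qquad p_{jk}(q_{jk}-\xi^h_{jk})=0,\qquad\sum_kp_{jk}=v_j^h.\tag{15}$$

In particular, $\|p\|\le\|v^h\|$. Define

$$F^hz=-\Big(\sum_{j,k}p_{jk}g_{jk},\ (\sigma_jv_j^h)_j\Big).$$

By (13), $\|F^hz\|\le2\|v^h\|=2\min\{\|v\|,h\}$.

Let $\Delta$ denote the difference of a quantity at two points. The first three relations in (15) give $\Delta p_{jk}\,\Delta\xi^h_{jk}\ge\Delta p_{jk}\,\Delta q_{jk}$. Firm nonexpansiveness of the projection gives $\langle\Delta v^h,\Delta(v-v^h)\rangle\ge0$. Since the $\Delta q_{jk}$ are the partial sums of the $\Delta p_{jk}$,

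$$\begin{aligned}\langle\Delta F^h,\Delta z\rangle&=\sum_{j,k}\Delta p_{jk}\,\Delta\xi^h_{jk}+\langle\Delta v^h,\Delta(v-v^h)\rangle\\&\ge\sum_j\sum_k\Delta p_{jk}\,\Delta q_{jk}=\tfrac12\|\Delta p\|^2+\tfrac12\|\Delta v^h\|^2\ge\tfrac14\|\Delta F^h\|^2.\end{aligned}\tag{16}$$

Thus $F^h$ is monotone and $\|\Delta F^h\|\le4\min\{\|\Delta z\|,h\}$.

The map $h\mapsto F^hz$ is continuous by dominated convergence. With $\mu$ from (6), define the Bochner integral

$$Az=\frac14\int_{(0,\infty]}F^hz\,\mu(dh).$$

Then $A$ is monotone, has modulus $\omega$, and vanishes where $v=0$.

By (15),
$$\sum_kp_{jk}\xi_{jk}(z)=\sum_kp_{jk}q_{jk}+v_j^h(v_j-v_j^h)\ge\tfrac12(v_j^h)^2+v_j^h(v_j-v_j^h)\ge\tfrac12v_j^hv_j.$$
Since $\xi_{jk}(z')\le v_j(z')$, it follows that

$$\langle F^hz,z-z'\rangle=\sum_{j,k}p_{jk}\big(\xi_{jk}(z)-\xi_{jk}(z')\big)\ge\min\{\|v\|,h\}\big(\tfrac12\|v\|-\|v(z')\|\big).$$

Integration proves (14). Taking $z'=(x^*,0)$ shows that $Az\ne0$ when $v(z)\ne0$.

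Under the hypothesis of (ii), the deletion does not change $v$, and $p_{jk}=0$ for all $k>n$ and all $h$. This proves (ii). □

Both examples below use lists of the form

$$\ell_{jk}=a_j\phi_k,\qquad\phi_k(x)=b_k-\frac{\langle u_k,x\rangle}{c_k},\qquad b_k=\frac12+\frac1{2k}.\tag{17}$$

Here $a_j,c_k>0$, and $u_1,u_2,\dots$ are distinct vectors among $e_1,e_2,\dots$, to be chosen later. Such chains with decreasing offsets come from nonsmooth convex minimization [14,16].

Each example also specifies a closed convex set $Q$ that does not depend on the $u_k$. Put
$$S=Q\cap\{v=0\},\qquad d(z)=\operatorname{dist}(z,S),\qquad\rho(z)=\operatorname{dist}(z,Q).$$
The set $S$ will be the solution set of our instances. For any functions $r,s,\psi$ satisfying (B1), we shall verify that $d(0)\le R$ and that the following property holds.

**(P)** *If $z\notin S$, $\tau=\min\{d(z),R\}$ and $\rho(z)<s(\tau)/8$, then $\|v(z)\|\ge r(\tau)/4$ and $\|Az\|\ge\psi(\tau)/40$.*

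**Example 1** (approaching the solution set)**.** Let $Y=\ell^2$. For $j\ge0$ put

$$t_j=4^{-j}R,\qquad n_j=\lfloor K(t_j)\rfloor,\qquad a_j=\frac{r(t_j)}{10},\qquad\sigma_j=\frac{r(t_j)}{s(t_j)}.$$

Split the positive integers into consecutive blocks $I_0,I_1,\dots$ of sizes $n_0,n_1,\dots$. Let $m_j=n_0+\dots+n_j$, and let $c_k=a_i$ for $k\in I_i$. Finally, let $Q=\{(x,0):x\ge0\}$.

For $k\in I_i$ and $j\ge i$, we have $g_{jk}=(a_j/a_i)u_k$ with $a_j/a_i\le4^{i-j}$. The Cauchy–Schwarz inequality therefore gives (13). Moreover,

$$S=\{(x,0):x\ge0,\ \langle u_k,x\rangle\ge b_kc_k\ \forall k\}.$$

Since $n_ja_j^2\le t_j^2/100$, this set is nonempty and $d(0)\le R$.

To prove (P), take $z$ as in its hypothesis and write $v=v(z)$, $\rho=\rho(z)$. We have $P_Qz=(x^+,0)$ and $\|y\|\le\rho$. For $k\in I_j$,

$$(b_kc_k-\langle u_k,x^+\rangle)_+\le\min\{a_j,\ v_j+\sigma_j|y_j|\}.$$

Call $j$ coarse if $t_j\ge\tau$, and fine otherwise. For coarse $j$, (B1) gives

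$$\sqrt{n_j}\le\frac{\tau}{r(\tau)},\qquad\sqrt{n_j}\,\sigma_j\le\frac\tau{s(\tau)},\qquad\sigma_j\ge\frac{r(\tau)}{s(\tau)}.$$

For the fine indices, summing geometric series gives

$$\Big(\sum_{\rm fine}n_ja_j^2\Big)^{1/2}\le\frac\tau8,\qquad\Big(\sum_{\rm fine}a_j^2\Big)^{1/2}\le\frac{r(\tau)}8.$$

Consequently,

$$\tau\le d(z)\le\rho+\frac{\tau}{r(\tau)}\|v\|+\frac{\tau}{s(\tau)}\rho+\frac\tau8\le\frac{\tau}{r(\tau)}\|v\|+\frac{3\tau}8 .$$

Hence $\|v\|\ge r(\tau)/2$.

Now let $z'=(x^+,y')$, where $y_j'=y_j+v_j/\sigma_j$ for coarse $j$ and $y'_j=0$ for fine $j$. Then $v_j(z')=0$ for coarse $j$ and $v_j(z')\le a_j$ for fine $j$. Thus

$$\|v(z')\|\le\frac{r(\tau)}8\le\frac{\|v\|}4,\qquad\|z-z'\|\le\rho+\frac{s(\tau)}{r(\tau)}\|v\|\le\frac54\,\frac{s(\tau)}{r(\tau)}\|v\|.$$

By (14),
$$\|Az\|\ge\frac{r(\tau)}{20\,s(\tau)}\,\omega\big(r(\tau)/2\big)\ge\frac{\psi(\tau)}{40}.$$
This proves (P).

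**Example 2** (approaching the nearest solution)**.** Fix $t\in(0,R]$. Let $Y=\mathbb R$, so that there is one list, and drop the index $j$. Put

$$m=\Big\lfloor\frac{5RK(t)}t\Big\rfloor,\qquad a=c_k=\frac{r(t)}{10},\qquad\sigma=\frac{r(t)}{s(t)},\qquad\gamma=\frac t{s(t)},$$

$$Q=\{(x,y):x\ge0,\ y\ge0,\ \langle e_0,x\rangle\ge R/2+\gamma y\}.$$

Condition (13) is immediate. The least squared norm of a point of $S$ with a given $y\ge0$ is

$$(R/2+\gamma y)^2+y^2+\sum_{k\le m}(ab_k-\sigma y)_+^2.$$

Its derivative in $y$ is at least $\gamma R-2m\sigma a\ge0$. Therefore

$$P_S0=\Big(\frac R2e_0+a\sum_{k\le m}b_ku_k,\ 0\Big),\qquad d(0)^2\le\frac{R^2}4+ma^2\le R^2.\tag{18}$$

To prove (P), note that $P_Q$ replaces each $u_k$-coordinate by its positive part and changes $y$ by at most $\rho=\rho(z)$. So $v'=v(P_Qz)$ satisfies $v'\le\min\{a,v(z)+\sigma\rho\}$. From $P_Qz$ we reach $S$ by increasing $y$ by $v'/\sigma$ and the $e_0$-coordinate by $\gamma v'/\sigma$. Since $\gamma\ge1$,

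$$d(z)\le\rho+\frac{2t}{r(t)}\min\{a,\ v(z)+\sigma\rho\}.$$

Suppose that $\rho<s(\tau)/8$. The first term in the minimum gives $\frac78d(z)\le t/5$, so $\tau=d(z)<t$. The second term and (B1) then give

$$\tau\le\frac\tau8+\frac{2\tau}{r(\tau)}v(z)+\frac\tau4 .$$

Hence $v(z)\ge r(\tau)/4$. Finally, (14) with $z'=(x,y+v(z)/\sigma)$ gives
$$\|Az\|\ge\frac\sigma8\,\omega(v(z))\ge\frac{\psi(\tau)}{32}.$$
This proves (P).

**Lemma 7.** *Consider either example, a randomized method that knows $Q$ and evaluates $A$, and $\delta\in(0,1)$. The vectors $u_k$ can be chosen, independently of the seed, so that the following holds with probability at least $1-\delta$. For every $n\ge0$, the output $(x,y)$ after $n$ rounds satisfies $|\langle u_k,x\rangle|\le c_k/4$ for all $k>n$.*

**Proof.** Choose $\eta_k\in(0,1/4]$ so that the intervals $[b_k-\eta_k,b_k+\eta_k]$ are disjoint. Let $A^{(n)}$ be the operator obtained by deleting all functions with $k>n$. It depends only on $u_1,\dots,u_n$.

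Consider a reference run in which round $n$ is answered by $A^{(n)}$. Let $W_n$ consist of the $X$-components of all queries in rounds $1,\dots,n$ and of all outputs before round $n$. This finite set is determined by the seed and $u_1,\dots,u_{n-1}$.

For each seed, $\max_{x\in W_n}|\langle e_l,x\rangle|\to0$ as $l\to\infty$. We can therefore choose inductively an unused basis vector $u_n$ such that

$$\max_{x\in W_n}|\langle u_n,x\rangle|\le\eta_nc_n$$

with probability at least $1-2^{-n}\delta$. All these inequalities hold together with probability at least $1-\delta$.

On that event, let $x\in W_n$. Since $W_n\subset W_k$ for $k\ge n$, we have $|\phi_k(x)-b_k|\le\eta_k$ for all $k\ge n$. Hence $\phi_k(x)<\phi_n(x)$ for $k>n$. By Lemma 6(ii), $A$ and $A^{(n)}$ agree at every query of round $n$. By induction, the actual run coincides with the reference run. The $X$-component of its output after $n$ rounds belongs to $W_k$ for every $k>n$, which proves the claim. □

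We can now prove the main result.

**Theorem 3.** *Let $H$ be separable and infinite-dimensional. Fix one of the Classes I–III, a modulus with $\omega(R)\ge R$, and functions satisfying Assumption 2. Fix also a randomized method and $\delta\in(0,1)$. Call an instance of the class admissible if $C=H$, all $A_i$ are monotone, all $T_j$ are nonexpansive, and Assumption 1 holds with $\chi=2^{-10}$.*

(i) *There is an admissible instance on which, with probability at least $1-\delta$,*
$$d(\hat x_n)\ge t/1000\quad\text{for all }t\in(0,R]\text{ and all }n\le J(t)/3.$$

(ii) *For each $t\in(0,R]$ there is an admissible instance on which, with probability at least $1-\delta$,*
$$\|\hat x_n-x^\dagger\|\ge\sqrt{Rt}/24\quad\text{for all }n\le RK(t)/t.$$

**Proof.** We first turn either example into an admissible instance with $Sol=S$. Put $Gz=0$ on $Q$, and otherwise

$$Gz=\frac{\omega(\rho(z))}{2\rho(z)}(z-P_Qz).$$

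This is the gradient of the convex function $\frac12\int_0^{\rho(z)}\omega(u)\,du$, so $G$ is monotone. By (6), $2Gz$ is the $\mu$-integral of the projections of $z-P_Qz$ onto the balls $B(0,h)$. Each integrand varies by at most $2\min\{\|\Delta z\|,h\}$ between two points. Hence $G$ has modulus $\omega$. Below, $z\notin S$ and $\tau=\min\{d(z),R\}$.

*Class III.* Take $A_1=A$, $A_2=\dots=A_N=G$ and $T_j=I$. By (P), either $\|Az\|\ge\psi(\tau)/40$ or $\|Gz\|\ge\frac12\omega(r(\tau)/8)\ge\psi(\tau)/16$.

*Class II.* Take $A_1=A$ and $T_j=P_Q$. By (P), either $\|Az\|\ge\psi(\tau)/40$ or $\|z-P_Qz\|\ge s(\tau)/8=\psi(\tau)/8$.

*Class I.* Build the example from the triple $(r,r,\omega(r))$, which also satisfies (B1), and take $A_1=(A+G)/2$. By (P), $\|v(z)\|\ge r(\tau)/4$ or $\rho(z)\ge r(\tau)/8$. Thus (14) and (4) give

$$\langle A_1z,z-P_Sz\rangle\ge\frac{\|v(z)\|\,\omega(\|v(z)\|)}{16}+\frac{\rho(z)\,\omega(\rho(z))}4\ge\frac{r(\tau)\,\omega(r(\tau))}{256}.$$

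So $S$ is the zero set of $A_1$. On $B(0,3R)$ we have $d(z)\le4\tau$, and hence $\|A_1z\|\ge2^{-10}r(\tau)\omega(r(\tau))/\tau$.

This establishes (A3) in every class. In every class, the answers to queries are computable from $Q$ and the values of $A$. We therefore choose the $u_k$ by Lemma 7 and work on the event given there.

(i) Use Example 1. Given $t$, choose $j\ge1$ with $t/4<t_{j-1}\le t$. Since $K(t_i)\le2n_i$,

$$J(t)\le J(t_{j-1})\le(\log4)\sum_{i=1}^{j-1}K(t_i)\le3m_{j-1}.$$

If $n\le J(t)/3$, then every $k\in I_j$ exceeds $n$. Each corresponding coordinate of the output is at least $a_j/4$ below the level required in $S$. Hence

$$d(\hat x_n)\ge\frac{\sqrt{n_j}\,a_j}4\ge\frac{t_j}{40\sqrt2}\ge\frac t{1000}.$$

(ii) Use Example 2. If $n\le RK(t)/t$, then $m-n\ge3RK(t)/t$. By (18),

$$\|\hat x_n-x^\dagger\|^2\ge\frac{(m-n)a^2}{16}\ge\frac{3Rt}{1600}\ge\frac{Rt}{24^2}.\qquad\square$$

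For powers, the two values of $\chi$ affect only constant factors, so the bounds match on a single class of instances.

**Corollary 1.** *Let $H$ be separable and infinite-dimensional, $R=1$, and $\omega(t)=t^\nu$ with $0<\nu\le1$. Let $\theta\ge\nu$ in Classes I and III, and $\theta\ge1$ in Class II. Consider the instances satisfying (A1), (A2) and*

$$\min\{d(x),1\}^\theta\le\kappa\operatorname{res}(x)\quad\forall x\in B(x_0,3),$$

*where $\kappa\ge2^{10}$. Let $0<\varepsilon\le1/2000$, and take $a,b$ from Table 2. The least worst-case number of rounds that achieves the stated accuracy with probability at least $1/2$ is*

- *$\Theta(\kappa^a\varepsilon^{-b})$ for $d(\hat x)\le\varepsilon$, if $b>0$;*
- *$\Theta(\kappa^a\log(1/\varepsilon))$ for $d(\hat x)\le\varepsilon$, if $b=0$;*
- *$\Theta(\kappa^a\varepsilon^{-2-2b})$ for $\|\hat x-x^\dagger\|\le\varepsilon$.*

*The constants depend only on $\nu$ and $\theta$.*

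**Table 2.** Optimal exponents.

| Class | $a$ | $b$ |
|---|---|---|
| I | $2/(1+\nu)$ | $2(\theta-\nu)/(1+\nu)$ |
| II | $4/(1+\nu)$ | $4\theta/(1+\nu)-2$ |
| III | $2/\nu$ | $2(\theta-\nu)/\nu$ |

**Proof.** Put $\psi(t)=t^\theta/(\chi\kappa)$, with $\chi=2$ or $\chi=2^{-10}$, and solve the equation in Table 1. Assumption 2 holds, and $K(t)$ is a constant multiple of $\kappa^at^{-b}$. Apply Theorems 1–3 with $t$ a suitable constant multiple of $\varepsilon$ or of $\varepsilon^2$. □

**Corollary 2.** *Let $H$ be separable and infinite-dimensional, and let $R=\omega(1)=1$. Consider the instances satisfying (A1), (A2) and the linear error bound $\min\{d(x),1\}\le2^{10}\operatorname{res}(x)$ on $B(x_0,3)$.*

(i) *In Classes I and II, $n$ rounds suffice for $d(\hat x_n)=O(n^{-1/2})$, with a constant independent of $\omega$.*

(ii) *For every positive sequence $\varepsilon_n\to0$ there is a modulus $\omega$ with the following property. For every randomized method, there is such an instance consisting of two monotone VIs on which, with probability at least $1/2$, $d(\hat x_n)\ge\varepsilon_n$ for all large $n$.*

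**Proof.** (i) Take $r(t)=2^{-22}t^2$ and define $\psi$ by Table 1. Assumption 2 holds, and $2\psi(t)\le2^{-10}t$ because $\omega(r)\le1$. Now apply Theorem 2, with $J(t)=O(t^{-2})$.

(ii) Put $\varepsilon_n'=\max\{\varepsilon_n,n^{-1/2}\}$. Take a modulus that is at least $\sqrt{\varepsilon'_n}$ at $1/n$ for every $n$, and normalize it so that $\omega(1)=1$. Then $\omega(1/n)\ge2000\,\varepsilon_n'$ for large $n$.

Let $r=\omega^{-1}$ on $(0,1]$. Since $r$ is convex, Assumption 2 holds in Class III with $\psi(t)=t$. For $t=\omega(1/n)/2$ and large $n$,

$$J(t)\ge n^2\int_t^{2t}u\,du=\tfrac38n^2\omega(1/n)^2\ge3n.$$

Theorem 3(i) gives $d(\hat x_n)\ge\omega(1/n)/2000\ge\varepsilon_n$. □

**Remark 2.**

(i) For Lipschitz operators and a linear error bound ($\nu=\theta=1$), one monotone VI takes $\Theta(\kappa\log(1/\varepsilon))$ rounds. Adding a second VI, or the fixed point problem of a known projection, raises this to $\Theta(\kappa^2\log(1/\varepsilon))$.

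(ii) When $\omega(t)=t$, (16) shows that $A$, and hence $I-A$, is firmly nonexpansive. The Class II lower bounds therefore also apply to common fixed points of two firmly nonexpansive mappings, under the corresponding joint error bound.

(iii) Selecting the nearest solution, as hybrid and anchored methods do, has an unavoidable cost. For $\nu=\theta=1$ it takes $\Theta(\kappa^2\varepsilon^{-2})$ rounds in Class III, although some solution can be approached at a linear rate.

## 5. Conclusions

Under Assumptions 1 and 2, we have determined the worst-case rate of strong convergence for systems of pseudomonotone variational inequalities with demicontractive mappings, for every concave modulus of continuity. One projection onto an aggregated half-space per iteration attains this rate. Monotonicity, randomization and additional parallel evaluations cannot improve its order. A single monotone VI is much less sensitive to the loss of Lipschitz continuity than a system is.

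Some cases remain open. For $N=1$, if the operator is pseudomonotone but not monotone, or the mappings are demicontractive but not nonexpansive, Theorems 1 and 3 give bounds that need not match. Our lower bounds also use infinite dimension and solution sets with more than one point. They do not determine the optimal rate in a fixed finite dimension or when the solution is known to be unique.
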